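# Relaxations of covering problems with monotone submodular costs in Õ(1/ε) rounds of the greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the Lovász extension of a monotone submodular function under linear covering constraints with $K$ nonzero coefficients. We give a randomized algorithm that reaches relative error $\varepsilon$ in $\varepsilon^{-1}\,\mathrm{polylog}(K/\varepsilon)$ rounds, each consisting of polynomially many parallel runs of the greedy algorithm. On large instances, $\Omega(1/\varepsilon)$ such rounds are necessary. Given weighted projections onto the base polytope, a deterministic version needs $O(\varepsilon^{-1}\log^3K)$ projections. It solves the relaxation of facility location, also with linear or hierarchical penalties, in $\tilde O(N/\varepsilon)$ real operations for input size $N$.

## 1 Introduction

This paper has two aims. The first is to determine, up to polylogarithmic factors, how many rounds of the greedy algorithm it takes to solve the convex relaxation of a covering problem with monotone submodular costs. The second is to solve the relaxations of facility location problems in nearly linear time with a $1/\varepsilon$ dependence on the accuracy.

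Hayrapetyan, Swamy and Tardos [11] introduced set covering with submodular costs (SCwS) and facility location with submodular penalties (FLwP). Chudak and Nagano [6] relaxed both problems by means of the Lovász extension [17]. Their relaxations, like the later one of Iwata and Nagano [14], have the form

$$\min\ \widehat g(x)\quad\text{s.t.}\quad Ax\ge\mathbf 1,\ x\ge \mathbf 0, \tag{1}$$

where $g$ is monotone and submodular, $g(\varnothing)=0$, and $A$ is a nonnegative matrix with $K$ nonzero entries and no zero row.

For $n$ elements and $m$ cost functions, [6] gives two approximation schemes. One uses only the greedy algorithm and takes about $mn/\varepsilon^2$ iterations. The other uses Nesterov's smoothing [18] and takes about $\sqrt{mn}/\varepsilon$ iterations, but it must project onto base polytopes, which in general requires submodular function minimization. We ask whether the $1/\varepsilon$ rate really needs either the projections or the factor $\sqrt{mn}$.

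Much more is known when $g$ is linear. Explicit packing and covering programs can be solved in $\tilde O(K/\varepsilon)$ time [1], and Diakonikolas and Kornowski [7] recently obtained the $1/\varepsilon$ rate with a width-independent parallel method. These results do not directly cover even facility location without penalties, because its standard reductions to covering increase the size superlinearly. For that problem the best bounds we know are $\tilde O((mn)^{3/2}/\varepsilon)$ by Chudak and Eleutério [5], $O(N\log n/\varepsilon^2)$ by Young [21], and $O(m^2+mn/\varepsilon^2)$ in the metric case [10]. For a general $g$ given by an oracle, the published round bounds that we know grow polynomially with the dimension. This includes the $\tilde O(n^{1/3}\varepsilon^{-2/3})$ bound of [3] for unconstrained minimization with additive error.

We show that neither is needed. A *round* is a batch of evaluations of $g$ that depends only on the answers to earlier batches, so many runs of the greedy algorithm fit in one round. Our main result (Theorem 5.4) is a randomized algorithm that solves (1) to relative error $\varepsilon$ in $O(\varepsilon^{-1}\log^{13}(K/\varepsilon))$ rounds, whatever the numbers in $A$ and $g$. The total number of evaluations is a large polynomial in $K/\varepsilon$, so the gain is in adaptivity and not in work. Conversely, for SCwS with two cost functions and $n\ge\varepsilon^{-6}$ elements, $\Omega(1/\varepsilon)$ rounds are necessary even with $\exp(n^{1/6})$ evaluations (Theorem 6.1).

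When projections are cheap, we also gain in work. A deterministic algorithm solves (1) with $O(\varepsilon^{-1}\log^3K)$ diagonally weighted projections (Theorem 4.1). This gives $\tilde O(N/\varepsilon)$ time for the relaxation of SCwS with hierarchical costs, which includes non-metric facility location (Corollary 4.2). Neither algorithm uses binary search.

Both algorithms use the formulation of [5, 6], with one simplex per constraint. Each constraint responds to prices by exponential weights, at a temperature that rises and falls with its prices. The entropy term that pays for these changes follows the idea of Sherman's area-convex regularizers [19], in particular the doubly entropic one that Chen, Graur and Sidford [4] use for multicommodity flow. To remove the projections we smooth by random perturbation [8], using exponential noise as in [16]. The main difficulty is that the noise in each coordinate must be proportional to the current allocation of that coordinate, and so it must rise and fall too. We pay for this with a telescoping correction to the prices. Submodularity reduces the analysis of that correction to one coordinate at a time.

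We count real arithmetic operations, exponentials, logarithms and samples from the exponential distribution at unit cost. Throughout, $0<\varepsilon\le1/2$, and $c_1,c_2,\dots$ denote sufficiently large absolute constants.

## 2 Preliminaries

### 2.1 The Lovász extension.

We write $x(k)$ for a coordinate of a vector and $\chi_k$ for a unit vector. Products $x\circ y$, quotients and square roots of vectors are coordinatewise.

Let $h$ be a monotone submodular function on $K$ elements with $h(\varnothing)=0$, and let $\mathbf B(h)$ be its base polytope. The Lovász extension is $\widehat h(x)=\max_{\beta\in\mathbf B(h)}\langle\beta,x\rangle$ for $x\in\mathbb R^K$. We use the following standard facts [9].

- The greedy algorithm finds a maximizer $\beta$ from the values of $h$ on $K$ sets determined by $x$.
- Every base satisfies $0\le\beta(k)\le h(\{k\})$.
- A base is a maximizer if and only if every upper level set of $x$ is tight for it. Hence the maximizers do not change when a strictly increasing function is applied to all coordinates of $x$.
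- For $x\ge \mathbf 0$ we have $\widehat h(x)=\int_0^\infty h(\{k:x(k)>\theta\})\,d\theta$.
- The function $\widehat h$ is monotone, convex and positively homogeneous, and $\widehat h(x\vee y)+\widehat h(x\wedge y)\le\widehat h(x)+\widehat h(y)$.

Fix $\alpha\in\mathbb R^K_{>0}$ and put $H(x)=\widehat h(x/\alpha)$ and $\mathbf B=\{\beta/\alpha:\beta\in\mathbf B(h)\}$. Then $H(x)=\max_{b\in\mathbf B}\langle b,x\rangle$, and $H$ has all the properties in the last item. Let $\mathcal G(x)\in\mathbf B$ be the maximizer found by the greedy algorithm with a fixed rule for ties.

**Lemma 2.1** *For all $x,\delta\in\mathbb R^K$,*
$$H(x+\delta)-H(x)\le\tfrac12\sum_k\big(H(x+2\delta(k)\chi_k)-H(x)\big).$$

**Proof:** If all coordinates of $d$ have the same sign, the lattice inequality and induction on the support give $H(x+d)-H(x)\le\sum_k(H(x+d(k)\chi_k)-H(x))$. Apply this to $d=2(\delta\vee \mathbf 0)$ and to $d=2(\delta\wedge \mathbf 0)$, average, and use convexity. □

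### 2.2 The covering relaxation.

Let the ground set of $h$, whose members we call *options*, be partitioned into $n$ nonempty groups $A_v$ of size at most $\mu$. We work with

$$\mathsf{OPT}=\min\Big\{H(z):\ z\ge\mathbf 0,\ \sum_{k\in A_v}z(k)=1\text{ for every }v\Big\}.\tag{2}$$

Problem (1) reduces to (2). Take one option $(v,i)$ in group $A_v$ for each nonzero entry $A_{vi}$, and set $\alpha(v,i)=A_{vi}$. Let $h(X)$ be the value of $g$ on the set of columns that occur in $X$. By the integral formula, $H(z)=\widehat g(x)$ for $x(i)=\max_v z(v,i)/A_{vi}$, and this $x$ is feasible whenever $z$ is. Conversely, a feasible $x$ gives the feasible point $z(v,i)=A_{vi}x(i)/(Ax)(v)$, whose cost is no larger.

In SCwS we are given sets $S_1,\dots,S_m$ and monotone submodular costs $h_i$ on their subsets. The options are the pairs $(v,i)$ with $v\in S_i$, the weights are $\alpha=\mathbf 1$, and $h$ is the direct sum of the $h_i$. In FLwP, facility $i$ has cost $h_i(X)=f_i+\sum_{j\in X}c_{ij}$ for $X\neq\varnothing$, and the penalty is one more cost function. In both cases (2) is the relaxation of [6].

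For $b\in\mathbf B$, the number $\phi(b)=\sum_v\min_{k\in A_v}b(k)$ is a lower bound on $\mathsf{OPT}$. Let $\mathsf{LB}=\mu^{-1}\max_v\min_{k\in A_v}H(\chi_k)$. A feasible $z$ has a coordinate of at least $1/\mu$ in every group, so $\mathsf{LB}\le\mathsf{OPT}$. Taking the cheapest option in each group costs at most $n\mu\,\mathsf{LB}$, and this solves the problem if $\mathsf{LB}=0$. Otherwise we scale $h$ so that $\mathsf{LB}=1$. Thus

$$1\le\mathsf{OPT}\le K^2.\tag{3}$$

## 3 Allocation with adaptive temperatures

### 3.1 The rule.

Each group runs its own copy of the following rule. In Sections 3.1 and 3.2 we fix a group, and all vectors are indexed by it. For positive vectors define

$$s(x)=\sum_kx(k),\qquad \mathrm{Ent}(x)=\sum_kx(k)(1-\ln x(k)),\qquad \mathrm{dist}(x,y)=\|\sqrt x-\sqrt y\|_2 .$$

The parameters are $\ell\ge1+\ln\mu$, $\tau\in(0,1]$ and $C\ge c_1\ell^2$. Initially $z_0=y_0=q_1=e^{-\ell}\mathbf 1$, $a_0=a_1=1/n$ and $\gamma_0=0$. In iteration $t=1,\dots,T$ the rule receives a price vector $p_t$ and computes

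$$
\begin{aligned}
z_t(k)&=q_t(k)\exp\big(\tau-p_t(k)/a_t\big),\\
y_t&=e^{\nu_t}z_t,\qquad\text{where }\nu_t=\min\{\tau,-\ln s(z_t)\},\\
\gamma_t&=\big(\tau(1-s(z_t))+\mathrm{Ent}(y_t)-\mathrm{Ent}(y_{t-1})\big)/C,\\
a_{t+1}&=a_te^{\gamma_t},\qquad q_{t+1}(k)=y_t(k)^{a_t/a_{t+1}}.
\end{aligned}\tag{4}
$$

We call $z_t$ the *allocation* and $a_t$ the *temperature*. Throughout Section 3 the prices are arbitrary subject to $p_t(k)\ge-a_t$. In particular they may depend on $q_t$ and $a_t$.

**Lemma 3.1**

*(i) $s(y_t)\le1$, $s(z_t)\le e^3$, $|\gamma_t|=O(\ell/C)$, and $s(q_{t+1})\le e^{\ell|\gamma_t|}\le e$.*

*(ii) If $s(x),s(y)\le e^3$, then $|\mathrm{Ent}(x)-\mathrm{Ent}(y)|\le O(\ell)\,\mathrm{dist}(x,y)$.*

*(iii) $\mathrm{dist}(q_{t+1},y_t)\le O(\ell)|\gamma_t|$.*

**Proof:** By construction $s(y_t)\le1$, and therefore $0\le\mathrm{Ent}(y_t)\le\ell$. If $s(q_t)\le e$, then $s(z_t)\le e^3$, so $|\gamma_t|=O(\ell/C)$ and in particular $|\gamma_t|\le1/\ell$. Let $x_\theta(k)=y_t(k)^{\exp(-\theta)}$. For $\theta\le0$ we have $s(x_\theta)\le1$, and for $\theta>0$ concavity gives $s(x_\theta)\le\mu^{1-\exp(-\theta)}\le e^{\ell\theta}$. Since $q_{t+1}=x_{\gamma_t}$, (i) follows by induction.

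If $s(x)\le e^3$, then $\sum_kx(k)\ln^2x(k)=O(\ell^2)$. Indeed, coordinates above $\mu^{-2}$ have logarithm $O(\ell)$ in absolute value, and each of the others contributes $O(\sqrt{x(k)})=O(1/\mu)$. Thus the vector $\sqrt x\circ\ln x$ has norm $O(\ell)$. The gradient of $\mathrm{Ent}$ with respect to $\sqrt x$ is $-2\sqrt x\circ\ln x$, and $\{\sqrt x:s(x)\le e^3\}$ is convex. This proves (ii). The derivative of $\sqrt{x_\theta}$ is $-\frac12\sqrt{x_\theta}\circ\ln x_\theta$, which proves (iii). □

### 3.2 A regret bound.

Define the *movement* of the group as

$$\mathsf{Move}=\sum_{t=1}^Ta_t\big(\mathrm{dist}(z_t,z_{t-1})^2+\gamma_{t-1}^2\big).$$

**Lemma 3.2** *We have*

$$\tau\sum_{t=1}^T(1-s(z_t))\le C\big(1+\ln(na_{T+1})\big),\tag{5}$$

$$\sum_{t=1}^T\langle p_t,z_t\rangle+\frac{\mathsf{Move}}{c_2}+\frac C2a_{T+1}\le\min_k\sum_{t=1}^Tp_t(k)+\frac{2C}n.\tag{6}$$

**Proof:** Summing the definition of $\gamma_t$ gives (5).

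For (6), let $\Theta_t=-\ell a_1+\sum_{j=1}^ta_j(\tau+\nu_j)$. By induction, $a_t\ln y_t(k)=\Theta_t-\sum_{j\le t}p_j(k)$. Since $y_T(k)\le1$,

$$\Theta_T\le\min_k\sum_tp_t(k).\tag{7}$$

Write $D(x\|y)=\sum_k\big(x(k)\ln\frac{x(k)}{y(k)}-x(k)+y(k)\big)$. The inequality $\ln\theta\le\theta-1$, applied at $\theta=\sqrt{y(k)/x(k)}$, gives $D(x\|y)\ge\mathrm{dist}(x,y)^2$. Put

$$D_t=D(z_t\|q_t)+D(y_t\|z_t)+\tau(1-s(y_t)),\qquad D_0=0.$$

All three summands are nonnegative. Either $s(y_t)=1$ or $\nu_t=\tau$, so $\nu_ts(y_t)+\tau(1-s(y_t))=\nu_t$. Expanding $D_t$ therefore yields

$$\langle p_t,z_t\rangle=a_t\big(\tau s(z_t)+\nu_t+s(q_t)-s(y_t)-D_t\big).$$

Consider the potential $\Gamma_t=a_t\big(s(q_t)-\mathrm{Ent}(y_{t-1})+C\big)-\Theta_{t-1}$. The last identity and the definition of $\gamma_t$ give

$$
\begin{aligned}
\langle p_t,z_t\rangle+\Gamma_{t+1}-\Gamma_t={}&-a_tD_t+Ca_t(e^{\gamma_t}-1-\gamma_t)\\
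&+\big[a_{t+1}s(q_{t+1})-a_ts(y_t)-(a_{t+1}-a_t)\mathrm{Ent}(y_t)\big].
\end{aligned}
$$

The function $a\mapsto a\sum_ky_t(k)^{a_t/a}$ is convex, and its derivative at $a_{t+1}$ is $\mathrm{Ent}(q_{t+1})$. So the bracket is at most $(a_{t+1}-a_t)(\mathrm{Ent}(q_{t+1})-\mathrm{Ent}(y_t))$, which is $O(\ell^2)a_t\gamma_t^2$ by Lemma 3.1. Hence

$$\langle p_t,z_t\rangle+\Gamma_{t+1}-\Gamma_t\le-a_tD_t+2Ca_t\gamma_t^2.\tag{8}$$

Next we bound $\gamma_t$. We have $\tau(1-s(y_t))\le\min\{1,D_t\}$ and $|s(y_t)-s(z_t)|=O(\mathrm{dist}(y_t,z_t))$, so $\tau|1-s(z_t)|=O(\sqrt{D_t})$. Applying Lemma 3.1 along the sequence $y_{t-1},q_t,z_t,y_t$ gives

$$C|\gamma_t|\le O(\ell)\sqrt{D_t}+O(\ell^2)|\gamma_{t-1}|.$$

Since $C\ge c_1\ell^2$ and $a_t\le ea_{t-1}$, it follows that $a_t\gamma_t^2\le O(\ell^2/C^2)a_tD_t+\frac12a_{t-1}\gamma_{t-1}^2$. Therefore

$$\sum_ta_t\gamma_t^2\le O(\ell^2/C^2)\sum_ta_tD_t.\tag{9}$$

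In particular the right-hand sides of (8) sum to at most $-\frac12\sum_ta_tD_t$.

The triangle inequality along $z_{t-1},y_{t-1},q_t,z_t$ gives $\mathrm{dist}(z_t,z_{t-1})^2=O(D_{t-1}+\ell^2\gamma_{t-1}^2+D_t)$. With (9), this shows $\mathsf{Move}=O(\sum_ta_tD_t)$. Finally $\Gamma_1\le(C+\ell)a_1\le2C/n$ and $\Gamma_{T+1}\ge\frac C2a_{T+1}-\Theta_T$. Summing (8) and using (7) proves (6). □

### 3.3 Relative error.

From now on $z_t,q_t,p_t\in\mathbb R^K$ collect all groups, and $Z_t=z_1+\dots+z_t$. We write $a_t(v)$ for the temperature of group $v$, and $a_t(k)=a_t(v)$ for $k\in A_v$. Both algorithms output the feasible point $\widehat z$ obtained by normalizing each group of $Z_T$.

**Lemma 3.3** *Let $T\ge c_3C\ln(2K/\tau)/(\tau\varepsilon)$. Suppose that some $\overline b\in\mathbf B$ satisfies*

$$H(Z_T)+\frac C4\sum_va_{T+1}(v)\le T\phi(\overline b)+4C.\tag{10}$$

*Then $H(\widehat z)\le(1+\varepsilon)\phi(\overline b)\le(1+\varepsilon)\mathsf{OPT}$.*

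**Proof:** Let $\theta=\max\{1,\max_vna_{T+1}(v)\}$ and $\delta=C(1+\ln\theta)/(\tau T)$. By (5), $Z_T\ge T(1-\delta)\widehat z$. Hence $H(Z_T)\ge T(1-\delta)\mathsf{OPT}$, which holds trivially if $\delta>1$. Now (10) gives $\frac C4\max_va_{T+1}(v)\le T\delta\,\mathsf{OPT}+4C$, and by (3),

$$\theta\le20K^3(1+\ln\theta)/\tau .$$

Thus $1+\ln\theta=O(\ln(2K/\tau))$ and $\delta\le\varepsilon/10$. Using (10) again, together with $C/T\le\delta$ and $H(\widehat z)\ge1$, we get $(1-5\delta)H(\widehat z)\le\phi(\overline b)$. □

## 4 Solving the relaxation with projections

### 4.1 General costs.

Take $\ell=1+\ln\mu$, $\tau=1$ and $C=c_1\ell^2$. In iteration $t$, let $\beta_t$ solve the weighted projection problem

$$\min\Big\{\sum_k\Big(\frac{\beta(k)^2}{2\alpha(k)a_t(k)}-\beta(k)\ln\frac{q_t(k)}{\alpha(k)}\Big):\ \beta\in\mathbf B(h)\Big\},\tag{11}$$

and set $p_t=\beta_t/\alpha\ge\mathbf 0$. For SCwS, (11) splits into one problem for each $\mathbf B(h_i)$. These are the quadratic subproblems of [6], with diagonal weights added.

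The negative gradient of (11) at $\beta_t$ has coordinates $\ln(z_t(k)/\alpha(k))-1$. So $\beta_t$ maximizes the corresponding linear function over $\mathbf B(h)$. By Section 2.1 it also maximizes $\langle\cdot,z_t/\alpha\rangle$, which means that $H(z_t)=\langle p_t,z_t\rangle$. By subadditivity, $H(Z_T)\le\sum_t\langle p_t,z_t\rangle$. Summing (6) over the groups now gives (10) with $\overline b=\frac1T\sum_tp_t$. We have proved the following.

**Theorem 4.1** *A deterministic algorithm finds a feasible $\widehat z$ for (2) and a vector $\overline b\in\mathbf B$ with $H(\widehat z)\le(1+\varepsilon)\phi(\overline b)$ in $O(\varepsilon^{-1}\log^2(2\mu)\log(2K))$ iterations. Each iteration solves one problem (11) and performs $O(K)$ other operations.*

### 4.2 Hierarchical costs and facility location.

A hierarchical function is given by a rooted tree with nonnegative node costs whose leaves form the ground set. The cost of $X$ is the total cost of the nodes whose subtrees meet $X$. Its bases are obtained by distributing the cost of each node among the leaves of its subtree. Fast quadratic minimization on trees goes back to [12, 15]. We spell out the weighted case, with $\alpha=\mathbf 1$.

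Start from $\beta=\mathbf 0$, and call $\ln q_t(k)-\beta(k)/a_t(k)$ the *level* of leaf $k$. Visit the nodes bottom-up. At each node, spend its cost on the leaves of maximum level in its subtree, lowering these levels together and including further leaves as they are reached.

Every later step that affects this subtree replaces all its levels by their minimum with a common number. So at the end each node has paid only leaves of maximum level in its subtree, which is the optimality condition for (11).

To implement this, keep the classes of tied leaves of each subtree in a mergeable heap, each class with its total weight $\sum a_t(k)$. All but $O(1)$ extractions per node merge two classes. Hence a tree with $N$ nodes takes $O(N\log N)$ time.

The cost function of a facility is hierarchical: take a star with cost $f_i$ at the root and $c_{ij}$ at leaf $j$. Linear penalties and the costs of [20] are hierarchical too.

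**Corollary 4.2** *For SCwS with hierarchical costs given by trees with $N$ nodes in total, the relaxation can be solved deterministically to relative error $\varepsilon$ in $O(N\log^4N/\varepsilon)$ time. This includes non-metric uncapacitated facility location with no penalties, linear penalties or hierarchical penalties. In that case $N$ is proportional to the number of eligible client–facility pairs plus the size of the penalty tree.*

## 5 Solving the relaxation with the greedy algorithm

We first delete every option with $H(\chi_k)>W:=K^3/\varepsilon$. By (3), such an option has value at most $\varepsilon/K$ in an optimal solution, so the optimum grows by a factor of at most $1/(1-\varepsilon)$. The cheapest option of each group survives, so (3) still holds. From now on $0\le\mathcal G(x)(k)\le W$ for all $x$ and $k$.

The parameters are

$$\ell=c_5\ln\frac{2K}\varepsilon,\quad\rho=\frac1{c_4\ell},\quad M=\frac8\rho,\quad\kappa=\rho^4,\quad\tau=\frac{\rho^5}{48},\quad C=\rho^{-7},$$

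and $T$ is the least integer allowed by Lemma 3.3. We choose $c_4$ first and then $c_5$. Until Theorem 5.4, the constants hidden in $O(\cdot)$ depend on neither. We write $\eta=MWe^{-\ell}$ for the size of negligible errors.

### 5.1 Smoothing.

Let $\zeta\in\mathbb R^K$ have independent coordinates distributed as $M(1+\min\{\xi,\ell\}/\ell)$, where $\xi$ is exponential with mean 1. Thus $M\le\zeta(k)\le2M$. Define

$$\Psi(Y,w)=\mathbb E\,H(Y+\zeta\circ w).$$

The second argument sets the size of the noise in each coordinate.

**Lemma 5.1** *Let $Y\in\mathbb R^K$ and $z>\mathbf 0$. Put $b=\mathbb E\,\mathcal G(Y+\zeta\circ z)$ and $u=\mathbb E[\zeta\circ\mathcal G(Y+\zeta\circ z)]$. For any $Y',w\in\mathbb R^K$, let $\Delta(k)=|Y'(k)-Y(k)|+2M|w(k)-z(k)|$. Then*

$$0\le\Psi(Y',w)-\langle b,Y'\rangle-\langle u,w\rangle\le\sum_kR(k),$$

*where $R(k)\le W\Delta(k)$ for all $k$, and*

$$R(k)\le\frac{5\ell\,b(k)\Delta(k)^2}{Mz(k)}+4We^{-\ell}\Delta(k)\qquad\text{whenever }2\ell\Delta(k)\le Mz(k).$$

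**Proof:** Let $x=Y+\zeta\circ z$ and $\delta=Y'+\zeta\circ w-x$, so that $|\delta(k)|\le\Delta(k)$. Since $H(x)=\langle\mathcal G(x),x\rangle$, the middle expression equals

$$\mathbb E\big[H(x+\delta)-H(x)-\langle\mathcal G(x),\delta\rangle\big].$$

This is nonnegative. The number $\mathcal G(x)(k)$ is a subgradient of $H$ along coordinate $k$, so it is nondecreasing in $x(k)$. Lemma 2.1 therefore gives the upper bound with

$$R(k)=\Delta(k)\,\mathbb E\big[\mathcal G(x+2\Delta(k)\chi_k)(k)-\mathcal G(x-2\Delta(k)\chi_k)(k)\big]\le W\Delta(k).$$

For the second estimate, condition on all coordinates of $\zeta$ other than $k$. For real $\xi$, let $\psi(\xi)\in[0,W]$ be the $k$-th coordinate of $\mathcal G$ when $x(k)$ is replaced by $Y(k)+Mz(k)(1+\xi/\ell)$. Put

$$I(\theta)=\int_0^\infty\psi(\xi+\theta)e^{-\xi}d\xi=e^\theta\int_\theta^\infty\psi(\xi)e^{-\xi}d\xi .$$

For $\theta=2\ell\Delta(k)/(Mz(k))\in[0,1]$, we obtain

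$$I(\theta)-I(-\theta)\le(e^\theta-e^{-\theta})I(0)\le\tfrac52\theta I(0).$$

Truncating the exponential variable at $\ell$ lowers each of $I(\theta)$, $I(0)$ and $I(-\theta)$ by an amount in $[0,We^{-\ell}]$. Averaging over the other coordinates completes the proof. □

### 5.2 The algorithm.

In iteration $t$, draw $\lceil e^{3\ell}\rceil$ independent copies of $\zeta$. For each copy, run the greedy algorithm at

$$x=Z_{t-1}+z_{t-1}+\zeta\circ z_{t-1}.$$

All these runs form one round. Let $b_t$ and $u_t$ be the sample means of $\mathcal G(x)$ and $\zeta\circ\mathcal G(x)$. Then

$$b_t\in\mathbf B,\qquad Mb_t\le u_t\le2Mb_t.\tag{12}$$

Clip these vectors coordinatewise and pass the following price to rule (4):

$$\tilde b_t=\min\{b_t,\rho a_t\},\qquad\tilde u_t=\min\{u_t,\kappa a_t\},\qquad p_t=\tilde b_t-\tilde u_t+\tilde u_{t-1},\tag{13}$$

where $\tilde u_0=\tilde u_1$. Since $p_t\ge-\kappa a_t$, Section 3 applies. We also have $p_t\le\rho a_t+\kappa a_{t-1}\le2\rho a_t$.

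The vector $u_t$ estimates the marginal cost of increasing the noise. Its differences in (13) will pay for changes in the noise. They telescope, so they hardly affect the sum of the prices.

Conditionally on the past, Hoeffding's inequality [13] shows that a given coordinate of $b_t$ or $u_t$ differs from its expectation by more than $e^{-\ell}$ with probability at most $2\exp(-e^\ell/(2M^2W^2))$. For large $c_5$, all $2KT$ estimates are within $e^{-\ell}$ with probability at least $1-\varepsilon/K$. We assume this event from now on.

### 5.3 Analysis.

Fix an option $k$ and suppress it from the notation. Call iteration $t$ *regular* if $z_{t-1}\ge e^{-\ell}$. Put $r_t=z_t/z_{t-1}-1$ in a regular iteration, and $r_t=0$ otherwise.

**Lemma 5.2** *In a regular iteration, $|r_t|=O(\rho)$ and $\ln(1+r_t)\le3\tau-p_t/a_t$. In any other iteration, $z_t=O(e^{-\ell})$.*

**Proof:** The case $t=1$ is immediate from $z_0=q_1$. For $t\ge2$,

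$$\ln\frac{z_t}{z_{t-1}}=\nu_{t-1}+(e^{-\gamma_{t-1}}-1)\ln y_{t-1}+\tau-\frac{p_t}{a_t}.$$

By Lemma 3.1(i), the total allocation of a group never exceeds $\exp(O(\ell^2/C)+\tau+\kappa)\le e^\rho$. So $-\rho\le\nu_{t-1}\le\tau$. In a regular iteration $|\ln y_{t-1}|\le\ell+1$. The second term then has absolute value $O(\ell^2/C)=O(\rho^5/c_4^2)$, which is at most $\tau$. This proves the first two claims.

In any other iteration $y_{t-1}\le e^{\tau-\ell}$. Hence $q_t\le e^{2\tau-\ell}$ and $z_t\le e^{1-\ell}$. □

We will follow $\Psi$ along points $(Z_t,w_t)$, where $w_t$ is a perturbation of $z_t$ chosen with hindsight. Set $d_0=d_T=0$ and

$$d_t=\min\{u_{t+1},\kappa a_t\}-\tilde u_t\quad(0<t<T),\qquad J_t=\frac{d_t^2z_t}{2\rho^3a_t}.$$

Let $\omega_t=d_t/(\rho^3a_t)$ in a regular iteration, and let $\omega_t=0$ otherwise and for $t=0$. Put $w_t=(1+\omega_t)z_t$. Since $|d_t|\le\kappa a_t$, we have $|\omega_t|\le\rho$.

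Apply Lemma 5.1 with $(Y,z)=(Z_{t-1}+z_{t-1},z_{t-1})$. We use its upper bound at $(Z_t,w_t)$ and its lower bound at $(Z_{t-1},w_{t-1})$. The lemma holds for all $(Y',w)$, so it does not matter that $w_t$ depends on later samples.

In a regular iteration, $\Delta=O(M)z_{t-1}(|r_t|+|\omega_t|)$. The condition $2\ell\Delta\le Mz_{t-1}$ then holds because $\ell\rho=1/c_4$. In any other iteration, $W\Delta=O(\eta)$. After subtracting the two bounds, we replace expectations by sample means at a cost of $O(\eta)$ per option. Using $Mb_t\le u_t$, we obtain

$$\Psi(Z_t,w_t)-\Psi(Z_{t-1},w_{t-1})\le\sum_k\Big[b_tz_t+u_t(w_t-w_{t-1})+c_6\ell\,u_tz_{t-1}(r_t^2+\omega_t^2)+O(\eta)\Big],$$

where $c_6$ does not depend on $c_4$ or $c_5$.

By monotonicity $H(Z_T)\le\Psi(Z_T,w_T)$, and $\Psi(\mathbf 0,w_0)\le2K\eta$. Summing over $t$, and using $\omega_0=\omega_T=0$ to sum by parts, we get

$$H(Z_T)\le\sum_k\sum_{t=1}^T(X_t+X'_t)+O(KT\eta),\tag{14}$$

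where

$$
\begin{aligned}
X_t&=b_tz_t+u_t(z_t-z_{t-1})+c_6\ell\,u_tz_{t-1}r_t^2,\\
X'_t&=-(u_{t+1}-u_t)\omega_tz_t+c_6\ell\,u_tz_{t-1}\omega_t^2\qquad(X'_T=0).
\end{aligned}
$$

**Lemma 5.3** *For every option and every $t$,*

*(i) $X'_t\le-J_t+O(\eta)$;*

*(ii) $X_t\le\tilde b_tz_t+\tilde u_{t-1}(z_t-z_{t-1})+J_{t-1}+2\sqrt\rho\,a_tz_{t-1}(r_t^2+\gamma_{t-1}^2)+O(\eta)$.*

**Proof:** Suppose first that iteration $t$ is not regular. Then $z_{t-1}$ and $z_t$ are $O(e^{-\ell})$. All the numbers $b,\tilde b,u,\tilde u,|d|$ are at most $2MW$, and $J_t\le\rho|d_t|z_t$. Both claims follow. So assume that the iteration is regular.

(i) We may assume $t<T$. Let $\lambda=\max\{1,u_t/(\kappa a_t)\}$. We claim that

$$(u_{t+1}-u_t)d_t\ge\lambda d_t^2 .$$

If $\lambda=1$, this holds because clipping is monotone and 1-Lipschitz. If $\lambda>1$ and $d_t\neq0$, then $d_t=u_{t+1}-\kappa a_t<0$, and $u_t-u_{t+1}=\lambda\kappa a_t-u_{t+1}\ge\lambda|d_t|$.

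So the first term of $X'_t$ is at most $-2\lambda J_t$. Since $u_t\le\lambda\rho^4a_t$ and $z_{t-1}\le2z_t$, the second term is at most $4c_6\ell\rho\,\lambda J_t\le\lambda J_t$. This proves (i).

(ii) Put $\varphi=r_t+c_6\ell r_t^2$ and $\sigma=\tilde u_t-\tilde u_{t-1}$. By Lemma 5.2, $\varphi$ has the sign of $r_t$, and $|r_t|/2\le|\varphi|\le2|r_t|$. Write

$$X_t=\tilde b_tz_t+\tilde u_tz_{t-1}\varphi+\Lambda,\qquad\Lambda=(b_t-\tilde b_t)z_t+(u_t-\tilde u_t)z_{t-1}\varphi .$$

We show that the clipping error $\Lambda$ is at most $4M|\sigma||r_t|z_{t-1}$. There are three cases.

- Suppose $b_t>\rho a_t$. Then $p_t\ge(\rho-\kappa)a_t$, so Lemma 5.2 gives $r_t\le-\rho/2$ and $\varphi\le-\rho/4$. By (12), $u_t-\tilde u_t\ge Mb_t-\kappa a_t\ge Mb_t/2$. Hence $\Lambda\le b_tz_{t-1}(1-M\rho/8)=0$.
- Suppose $b_t\le\rho a_t$ and $r_t\le0$. Then $b_t=\tilde b_t$ and $\varphi\le0$, so $\Lambda\le0$.
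- Suppose $b_t\le\rho a_t$ and $r_t>0$. Lemma 5.2 gives $b_t-\sigma=p_t<3\tau a_t$. Since $6M\tau=\kappa$, (12) gives $u_t<\kappa a_t+2M\sigma$. So $u_t-\tilde u_t\le2M|\sigma|$, and the bound on $\Lambda$ follows.

Substituting $\tilde u_t=\tilde u_{t-1}+\sigma$ in the term linear in $r_t$, we obtain

$$X_t\le\tilde b_tz_t+\tilde u_{t-1}(z_t-z_{t-1})+z_{t-1}\big(5M|\sigma||r_t|+c_6\ell\kappa a_tr_t^2\big).$$

Here $c_6\ell\kappa\le\sqrt\rho$. Moreover $|\sigma|\le|d_{t-1}|+\kappa|a_t-a_{t-1}|$, so

$$5M|\sigma||r_t|\le\sqrt\rho\,a_tr_t^2+\frac{400\,\sigma^2}{\rho^{5/2}a_t}\le\sqrt\rho\,a_tr_t^2+\frac{800\,d_{t-1}^2}{\rho^{5/2}a_t}+O(\rho^{11/2})a_t\gamma_{t-1}^2 .$$

For small $\rho$, the middle term times $z_{t-1}$ is at most $J_{t-1}$, and the last term is at most $\sqrt\rho\,a_t\gamma_{t-1}^2$. This proves (ii). □

We now substitute Lemma 5.3 into (14). The terms $J_t$ cancel, since $J_0=J_T=0$. By (13),

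$$\tilde b_tz_t+\tilde u_{t-1}(z_t-z_{t-1})=p_tz_t+\tilde u_tz_t-\tilde u_{t-1}z_{t-1}.$$

We also have $z_{t-1}r_t^2=O\big((\sqrt{z_t}-\sqrt{z_{t-1}})^2\big)$, and the total allocation of a group is $O(1)$. So the quadratic terms of group $v$ sum to $O(\sqrt\rho)\,\mathsf{Move}(v)\le\mathsf{Move}(v)/c_2$. For large $c_5$ the error $O(KT\eta)$ is at most 1. Returning to vector notation,

$$H(Z_T)\le\sum_t\langle p_t,z_t\rangle+\frac1{c_2}\sum_v\mathsf{Move}(v)+\langle\tilde u_T,z_T\rangle+1 .$$

Finally, $\langle\tilde u_T,z_T\rangle\le O(\kappa)\sum_va_{T+1}(v)\le\frac C4\sum_va_{T+1}(v)$, and $\sum_tp_t(k)\le\sum_tb_t(k)+\kappa/n$. Summing (6) over the groups therefore gives (10) with $\overline b=\frac1T\sum_tb_t$.

By Lemma 3.3 and the initial deletion, the cost of $\widehat z$ is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the original optimum. With $c_4$ and $c_5$ fixed, $T=O(\ell^{13}/\varepsilon)$. One more round finds the values $H(\chi_k)$. Rescaling $\varepsilon$ yields our main result.

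**Theorem 5.4** *Let $g$ be a monotone submodular function with $g(\varnothing)=0$, given by an evaluation oracle, and let $A\ge0$ have $K$ nonzero entries and no zero row. A randomized algorithm finds a feasible solution of (1) whose cost is within a factor $1+\varepsilon$ of the optimum with probability at least $1-\varepsilon/K$. It uses $O(\varepsilon^{-1}\log^{13}(K/\varepsilon))$ rounds, and $\mathrm{poly}(K/\varepsilon)$ evaluations and other operations. In particular, this holds for the relaxations of SCwS and FLwP.*

The threshold roundings of [6, 11] make no further evaluations of the submodular costs. Their approximation guarantees for SCwS and metric FLwP therefore hold within the same number of rounds, up to a factor $1+\varepsilon$.

## 6 A lower bound

We show that the dependence on $\varepsilon$ in Theorem 5.4 is optimal up to the polylogarithmic factor. The construction uses nested rank functions on a hidden random partition, an idea that Chakrabarty, Chen and Khanna [2] used for their lower bound on exact minimization.

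**Theorem 6.1** *Let $\varepsilon\le1/100$ and $n\ge\varepsilon^{-6}$. Suppose that a randomized algorithm makes at most $\exp(n^{1/6})$ evaluations and, on every SCwS instance with two cost functions and at most $n$ elements, solves the relaxation to relative error $\varepsilon$ with probability at least $2/3$. Then it uses at least $1/(8\varepsilon)$ rounds in the worst case.*

**Proof:** Let $r=4k+3$ be the largest integer of this form with $r\le1/(3\varepsilon)$. Then $2k\ge1/(8\varepsilon)$. Put $L=\lfloor n/r\rfloor$ and $\lambda=1/(2r^2)$. Partition a set $V$ of size $rL$ uniformly at random into parts $V_1,\dots,V_r$ of size $L$. For $X\subseteq V$ write $x_i=|X\cap V_i|/L$, and define

$$
\begin{aligned}
h_1(X)&=\min_{t\in I_1}\Big\{\frac{r-t}2+\lambda t(r-t)+\sum_{i\le t}x_i\Big\},\\
h_2(X)&=\min_{t\in I_2}\Big\{\frac t2+\lambda t(r-t)+\sum_{i>t}x_i\Big\}.
\end{aligned}
$$

Here $I_1$ is the set of odd integers in $[0,r]$. In the *first instance*, $I_2$ is the set of even integers in $[0,r]$. In the *second instance*, $I_2$ also contains $t^*=2k+1$.

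Both functions are monotone and vanish at $\varnothing$. Each has the form $\min_P\{c(P)+|X\setminus P|/L\}$, where $P$ ranges over a chain. If $P\subseteq P'$ are minimizers for $X$ and $X'$, then using $P$ for $X\cap X'$ and $P'$ for $X\cup X'$ proves submodularity.

Let $\pi$ equal $1/L$ on the odd parts and 0 elsewhere. In the first instance, $\sum_{v\in X}\pi(v)\le\min\{h_1(X),h_2(X)\}$ for all $X$. So every fractional solution costs at least $\sum_v\pi(v)=\frac r2+\frac12$. In the second instance, assign $V_1,\dots,V_{t^*}$ to $h_2$ and the rest to $h_1$. This costs at most $\frac r2+\frac14$, and $(1+\varepsilon)(\frac r2+\frac14)<\frac r2+\frac12$.

Suppose that the algorithm uses fewer than $2k$ rounds. Add one round, with at most $2n$ evaluations, that computes the cost of its output. This cost is below $\frac{r+1}2$ with probability at least $2/3$ in the second instance, and never in the first.

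Now simulate the algorithm within the same budget of evaluations. In round $j+1$, for $0\le j<2k$, answer with the minima restricted to $t\le j+1$ or $t\ge r-j-1$. These answers never involve $t^*$, and they depend only on the first $j+1$ and the last $j+1$ parts. Hence the queries of round $j+1$ are determined by the random choices of the algorithm and by the first $j$ and last $j$ parts.

Conditionally on this information, every remaining part is a uniformly random $L$-subset of the remaining elements. By Hoeffding's inequality for sampling without replacement [13], for a given query the numbers $x_{j+1},\dots,x_{r-j}$ all lie within $\lambda$ of their common mean, except with probability at most

$$2r\exp(-2L\lambda^2)\le2r\exp\big(-n/(4r^5)\big)\le2r\exp(-60n^{1/6}).$$

So with probability greater than $2/3$ this holds for every query of the simulation.

On this event, the expressions minimized in $h_1$ and $h_2$ are concave in $t$ on $[j,r-j]$, because their second differences are $-2\lambda\pm(x_{t+1}-x_t)\le0$. Their minima over $I_1\cap[j,r-j]$ and $I_2\cap[j,r-j]$ are therefore attained at extreme members of these sets. Those members lie in $\{j,j+1,r-j-1,r-j\}$, so the simulated answers are correct for both instances. Thus the two executions compute the same cost with probability greater than $2/3$, a contradiction. □
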